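# Strongly Polynomial Bounds for Highest-Gain Excess Scaling in the Generalized Circulation Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

The first highest-gain augmenting path algorithm of Goldfarb, Jin and Orlin solves the restricted generalized circulation problem in $O(m\log B)$ scaling phases, for a network with $n$ nodes, $m$ arcs and data represented by integers of size at most $B$. We ask in how many of these phases the node labels change, and prove that the number is $O(nm^2\log n)$, whatever the data. We then show that the algorithm becomes strongly polynomial, without contracting any arcs, if each phase is preceded by a maximum flow computation whose thin paths are discarded. If the thin paths are kept, an unfavorable choice of maximum flows can result in $2^{\Omega(n)}$ phases. The upper bounds follow from a theorem on highest-gain methods that push flow only out of nodes with large excess. They do not improve the best running time known for the problem.

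**Key Words:** Generalized circulation, highest-gain path, excess scaling, strongly polynomial algorithm, label inflation.

## 1 Introduction

In a network with gains, each unit of flow that enters an arc $a$ leaves it as $\gamma(a)$ units. The *generalized circulation problem* asks for a flow that respects the arc capacities, is conserved at every node except a sink $s$, and brings as much as possible to $s$. The problem is *restricted* if every cycle of positive-capacity arcs whose gain exceeds 1 contains $s$. Goldberg, Plotkin and Tardos [3] reduced the general problem to this case, and all of our results are stated for it. We write $n$ and $m$ for the numbers of nodes and arcs. When the capacities are integers and the gains are ratios of integers, $B$ denotes the largest of these integers.

Onaga's algorithm [8] sends excess to the sink along paths of highest gain, and Truemper's algorithm [11] saturates all such paths at once by a maximum flow computation. Neither is polynomial. The first polynomial combinatorial algorithms were given in [3]. Goldfarb, Jin and Orlin [6] then made Onaga's method polynomial by an analog of Orlin's excess scaling for minimum cost flows [9]. They gave two algorithms, each of which performs $O(m\log B)$ phases of $O(m)$ augmentations. We call the first of these the *GJO algorithm*. Radzik [10] added contraction to this framework and reduced its running time from $\tilde O(m^3\log B)$ to $\tilde O(m^2n\log B)$.

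The existence of a strongly polynomial algorithm, left open in [6], was established by Végh [12]. Olver and Végh [7] improved the running time to $O(m^2(m+n\log n)\log m)$, and Dadush, Koh, Natura, Olver and Végh [1] obtained a strongly polynomial interior point algorithm for the minimum cost version. The algorithms in [7] and [12] contract arcs, and they give up phases with a fixed scaling parameter. Végh's reason for doing so is a phenomenon that he calls *inflation*. A phase may end because labels have grown and the excess has lost its value, although no flow has reached the sink. He points out that it was not known whether the earlier scaling algorithms, that of [6] among them, produce a contractible arc within a strongly polynomial number of steps. He also notes that he knew of no actual example of the phenomenon.

In this paper we ask how many phases of the GJO algorithm can change the labels at all. We know of no earlier polynomial bound other than $O(m\log B)$. We obtain three results.

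First, the labels of the unmodified algorithm change in only $O(nm^2\log n)$ phases, for arbitrary real data and arbitrary tie-breaking. Inflation can therefore occupy only a strongly polynomial number of phases. All other phases move flow in an ordinary network with fixed labels.

Second, those other phases can be skipped. It is suggested in [6] that a maximum flow be computed before every phase. We show that if only the paths of this flow that carry at least $1/m$ of the excess it leaves behind are used, then the algorithm stops after $O(nm^2\log n)$ phases. A change to one step of the 1996 algorithm thus makes it strongly polynomial. After the initial cycle cancelling, it performs $O(nm^3(m+n\log n)\log n)$ arithmetic operations. This exceeds the bound of [7]; what is new is that neither contraction nor a new kind of scaling is needed.

Third, the thin paths cannot simply be kept. There are networks with $O(n)$ arcs on which the variant suggested in [6] performs $2^{\Omega(n)}$ phases for a suitable choice of maximum flows. Each of these phases ends through inflation alone.

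Section 2 fixes notation and Section 3 reviews the GJO algorithm. The three results are proved in Sections 4, 5 and 6, and Section 7 lists some open questions.

## 2 Preliminaries

Let $G=(V,E,u,\gamma,s)$ have no multiple arcs. Gains are positive, and capacities are nonnegative and may be infinite. Each arc $a=(v,w)$ has a reverse $\bar a=(w,v)\in E$ with $\gamma(\bar a)=1/\gamma(a)$, and $m$ counts both. The gain $\gamma(P)$ of a path or cycle is the product of the gains of its arcs. A cycle of gain greater than 1 is *flow-generating*.

A *pseudoflow* is a function $g:E\to\mathbb R$ with $g\le u$ and $g(\bar a)=-\gamma(a)g(a)$. An arc is *residual* if $g(a)<u(a)$ and *saturated* otherwise. The *imbalance* at $v$ is $e_g(v)=-\sum_{(v,w)\in E}g(v,w)$. The problem is to maximize $e_g(s)$ subject to $e_g=0$ on $V-s$.

We assume throughout that the problem is restricted, that its optimal value is finite, and that every node has a path of positive-capacity arcs to $s$. Hence $2(n-1)\le m\le n^2$. Whenever $e_g\ge0$ on $V-s$, every node has a residual path to $s$. Otherwise the nodes without such a path would send out flow and receive none, which requires a flow-generating cycle that avoids $s$.

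In place of the labels $\mu(v)$ of [6] we use the *prices* $p(v)=1/\mu(v)>0$. The *slack* of $a=(v,w)$ is
$$d_p(a)=p(v)-\gamma(a)p(w),$$
and $a$ is *tight* if its slack is zero. The slacks of $a$ and $\bar a$ have opposite signs. We say that $p$ *fits* $g$ if every residual arc has nonnegative slack. A $v$–$w$ path $P$ whose arcs have nonnegative slack satisfies $\gamma(P)p(w)\le p(v)$, with equality exactly when all of its arcs are tight.

If $g$ has no residual flow-generating cycle, the *canonical price* of $v$ is the highest gain of a residual path from $v$ to $s$. The canonical prices fit $g$, and they are the smallest fitting prices with $p(s)=1$. Under them every node has a tight residual path to $s$.

For pseudoflows $g$ and $g'$ with difference $h=g'-g$, and any $y:V\to\mathbb R$, pairing each arc with its reverse gives
$$\sum_{v\in V}y(v)\bigl(e_{g'}(v)-e_g(v)\bigr)=\sum_{a=(v,w):\,h(a)>0}h(a)\bigl(\gamma(a)y(w)-y(v)\bigr).\tag{1}$$
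If $h(a)>0$, then $a$ is residual for $g$ and $\bar a$ is residual for $g'$. Taking $y=p$ shows that a pseudoflow with $e_g=0$ on $V-s$ is optimal if some prices fit it.

All of the algorithms below maintain a pseudoflow $g$ with $e_g\ge0$ on $V-s$ and fitting prices $p$ with $p(s)=1$. The *total relabeled excess* is
$$X=\sum_{v\ne s}e_g(v)p(v).$$
They use two operations. A *push from $x$*, where $x\neq s$, increases the flow on one tight arc $(x,y)$ without violating its capacity or making $e_g(x)$ negative. A *relabeling* replaces $p$ by the canonical prices. Under these operations $p$ continues to fit $g$, the prices and $X$ never increase, and $e_g(s)$ never decreases.

If amounts at each node $v$ are multiplied by $p(v)$, the tight residual arcs form an ordinary network. A *tight maximum flow* is a maximum flow to $s$ in this network, where each $v\ne s$ has supply $e_g(v)p(v)$. Let $X^+$ denote the total relabeled excess that would remain if it were applied. The net effect of any sequence of pushes at fixed prices is a preflow in the same network, and no preflow delivers more than a maximum flow. This gives:

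**Lemma 1.** As long as the prices do not change, no sequence of pushes can reduce $X$ below $X^+$.

## 3 The GJO Algorithm

Let $M=2(m+n)$. The algorithm of [6, Section 4] is as follows.

> **Step 0.** Cancel all flow-generating cycles, obtaining a pseudoflow with nonnegative imbalances on $V-s$. Compute the canonical prices.
>
> **Step 1.** If $X<2^{-m\lceil\log B\rceil}$, apply a tight maximum flow and stop.
>
> **Step 2.** Set $\Delta\leftarrow X/M$, perform a $\Delta$-phase, and go to Step 1.

Step 0 is executed once. By a result of Radzik it can be done in strongly polynomial time; see [12, Section 2.4]. If the arcs leaving $s$ have finite capacities, one may simply saturate them. Our bounds on the number of phases do not depend on how Step 0 is done.

During a $\Delta$-phase, the imbalance of a node is divided into a *node excess* and one *arc excess* for each arc leaving the node. These are measured at current prices, and the arc excesses are initially zero. While some node other than $s$ has node excess at least $\Delta$, the algorithm chooses such a node, augments along a highest-gain path from it to $s$, and relabels. The augmentation treats the successive arcs $(x,y)$ of the path as follows, and stops as soon as $x=s$ or the node excess of $x$ is less than $\Delta$.

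> (a) Transfer $\Delta$ from the node excess of $x$ to the arc excess of $(x,y)$.
>
> (b) Push as much of this arc excess as the residual capacity allows, and credit it to the arc excess of $(y,x)$.
>
> (c) Transfer as much as possible, up to $\Delta$, from the arc excess of $(y,x)$ to the node excess of $y$.

At the end of the phase the arc excesses are returned to their nodes. We need the following result, which does not use integrality.

**Lemma 2** ([6, Lemmas 4–7])**.** Suppose that a phase starts with canonical prices, nonnegative imbalances on $V-s$, and $\Delta=X/M>0$. Then the node excesses on $V-s$ and the arc excesses remain nonnegative, the phase makes at most $M$ augmentations, and it at least halves $X$.

The only other property that we use is visible in (a) and (b): *every push of a $\Delta$-phase is made from a node $x$ with $e_g(x)p(x)\ge\Delta$.* The amount pushed may be arbitrarily small.

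## 4 A Bound on the Number of Label Changes

A *run* is a finite sequence of states $(g_t,p_t)$, $t=0,1,\dots$, in which $p_0$ is canonical for $g_0$, each state arises from the previous one by a push or a relabeling, and the last state $(g^*,p^*)$ has $X=0$. We write $e_t$, $d_t$ and $X_t$ for the imbalances, slacks and total relabeled excess at time $t$.

A *stage* is a maximal interval of time in which the prices are constant. The prices are canonical at the first time of each stage. The *closing excess* of a stage is the value of $X$ at its last time. For $H\ge1$, a run is *$H$-heavy* if every push is made from a node $x$ with
$$e_t(x)p_t(x)\ge Y/H,$$
where $Y$ is the closing excess of the current stage. This places no restriction on the last stage.

Fix an $H$-heavy run and let $K=mH$. We will show that its closing excesses take only polynomially many orders of magnitude.

Call an arc $a$ *settled* at time $t$ if $d_\tau(a)\ge0$ for all $\tau\ge t$, and *unsettled* otherwise. Like the fixed arcs in Goldberg and Tarjan's analysis of cycle cancelling [5], settled arcs are used only in the proof. The set of settled arcs is constant within a stage and grows with time. An *epoch* is a maximal interval in which this set is constant, so there are at most $m+1$ epochs.

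Let $c(a)=u(a)-g^*(a)$ be the final residual capacity of $a$. An unsettled arc is saturated at some time, so $c(a)$ is finite for it. Define
$$\Lambda_t=\max\{c(a)\gamma(a)p_t(w):\ a=(v,w)\text{ is unsettled at time }t\}.$$
Here and below an empty maximum is zero. The value $\Lambda_t$ is constant within a stage and never increases. The next lemma is a proximity result of the kind that underlies the abundant arcs of [9], [10] and [12].

**Lemma 3.** $\Lambda_t\le X_t$ for all $t$. In particular, $\Lambda_t$ is at most the closing excess of the stage containing $t$.

**Proof.** Let $a=(v,w)$ be unsettled at time $t$, with $c(a)>0$. Choose $\tau\ge t$ with $d_\tau(a)<0$, and put $h=g_\tau-g^*$. Since $a$ is saturated at time $\tau$, we have $h(a)=c(a)$.

Let $\rho(x)=p_\tau(x)/p^*(x)$, so that $\rho(x)\ge1=\rho(s)$ for all $x$. If $b=(x,x')$ has $h(b)>0$, then $d_{p^*}(b)\ge0\ge d_\tau(b)$, and hence $\rho(x')\ge\rho(x)$. For $b=a$ the inequality is strict. Therefore the set $W=\{x:\rho(x)\ge\rho(w)\}$ contains neither $v$ nor $s$, and no arc with $h>0$ leaves it.

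Apply (1) to $g^*$ and $g_\tau$, with $y=p_t$ on $W$ and $y=0$ elsewhere. Each arc entering $W$ contributes a nonnegative term, and $a$ contributes $c(a)\gamma(a)p_t(w)$. An arc $b$ inside $W$ contributes $-h(b)d_t(b)$. Thus
$$c(a)\gamma(a)p_t(w)\le\sum_{x\ne s}e_\tau(x)p_t(x)+\sum_{b:\,h(b)>0,\ d_t(b)>0}h(b)d_t(b).\tag{2}$$

Now let $h'=g_\tau-g_t$. If $d_t(b)>0$, then $\bar b$ is saturated at time $t$. Hence $g_t(b)\le g^*(b)$, and so $h(b)\le h'(b)$. Moreover, every arc with $h'(b)>0$ is residual at time $t$ and has $d_t(b)\ge0$. The right side of (2) is therefore at most
$$\sum_{x\ne s}e_\tau(x)p_t(x)+\sum_{b:\,h'(b)>0}h'(b)d_t(b)=X_t+e_t(s)-e_\tau(s)\le X_t,$$
where the equality is (1) for $g_t$ and $g_\tau$ with $y=p_t$. $\square$

In Lemmas 4–7 we work within one epoch. For each node $x$ define
$$\beta(x)=\max\{c(a)\gamma(a)\gamma(P):\ a=(v,w)\text{ is unsettled and }P\text{ is a }w\text{–}x\text{ path of settled arcs}\},$$
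where $P$ may be empty. These numbers are fixed throughout the epoch. The *level* of $x$ is $\ell_t(x)=\beta(x)p_t(x)$. Levels never increase, and since settled arcs have nonnegative slack,
$$\max_{x\in V}\ell_t(x)=\Lambda_t.\tag{3}$$

Let $T_t$ be the set of nodes that can be reached from $s$ along settled arcs that are tight at time $t$. If $\alpha(x)$ is the highest gain of an $s$–$x$ path of settled arcs, then $\alpha(x)p_t(x)\le1$, with equality exactly when $x\in T_t$. Hence, for $t\le\tau$ in the epoch,
$$x\in T_\tau\quad\text{if and only if}\quad x\in T_t\ \text{ and }\ p_\tau(x)=p_t(x).\tag{4}$$
So $T_t$ always contains $s$ and can only shrink. The following lemma locates the nodes that can push.

**Lemma 4.** Suppose that a push is made from $x$ at time $t$, in a stage with closing excess $Y$. Then $x\in T_t$ or $\ell_t(x)\ge Y/K\ge\Lambda_t/K$.

**Proof.** Suppose that $x\notin T_t$. Let $W$ be the set of nodes from which $x$ can be reached along settled tight arcs; then $s\notin W$. Apply (1) to $g^*$ and $g_t$, with $h=g_t-g^*$, and with $y=p_t$ on $W$ and $y=0$ elsewhere. The left side is at least $e_t(x)p_t(x)$.

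Consider an arc $b=(v,w)$ with $h(b)>0$. Its reverse is residual at time $t$, so $d_t(b)\le0$. If $w\notin W$, its term is nonpositive. If $w\in W$ and $b$ is settled, then $b$ is tight, so $v\in W$ and the term is zero. If $w\in W$ and $b$ is unsettled, let $P$ be a settled tight path from $w$ to $x$. Since $h(b)\le c(b)$, the term is at most
$$c(b)\gamma(b)p_t(w)=c(b)\gamma(b)\gamma(P)p_t(x)\le\ell_t(x).$$
Hence $Y/H\le e_t(x)p_t(x)\le m\,\ell_t(x)$. Finally, $Y\ge\Lambda_t$ by Lemma 3. $\square$

Outside $T_t$, then, only nodes near the top level can push. When an arc leading from such a node to a much lower one is saturated and ceases to be tight, its head cannot push the flow back during the epoch. To exploit this, let $\Phi_t$ be $|T_t|$ plus the number of arcs that are residual at some time $\tau\ge t$ in the epoch. Then $1\le\Phi_t\le m+n$, and $\Phi_t$ never increases.

**Lemma 5.** Let $t$ be the first time of a stage, and let $\tau>t$ lie in the same epoch. If $\Lambda_\tau<\Lambda_t/K^{n-1}$, then $\Phi_\tau<\Phi_t$.

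**Proof.** We may assume that $T_\tau=T_t$. By (3) there is a node $x_0$ with $\ell_t(x_0)=\Lambda_t$. Follow a simple tight residual path from $x_0$ toward $s$ at time $t$, up to its first node in $T_t$. Let the nodes so obtained be $x_0,\dots,x_r$, where $r\le n-1$, and put
$$\lambda_i=\max_{i\le j\le r}\ell_t(x_j).$$
By (4), the price of $x_r$ is constant from $t$ to $\tau$. Hence $\lambda_r\le\Lambda_\tau<\lambda_0/K^{n-1}$, and there is an index $i<r$ with $\lambda_{i+1}<\lambda_i/K$. Take the least such index, and write $x=x_i$ and $y=x_{i+1}$. Then
$$\ell_t(x)=\lambda_i\ge\Lambda_t/K^{i}>\Lambda_\tau,\qquad \ell_t(y)<\ell_t(x)/K.\tag{5}$$
By (3) and (5), the price of $x$ falls by time $\tau$. Let $\sigma\le\tau$ be the first time at which $p_\sigma(x)<p_t(x)$.

We first show that $(x,y)$ is saturated at time $\sigma$. At every time $t'$ with $t\le t'<\sigma$ we have $\Lambda_{t'}\ge\ell_{t'}(x)=\lambda_i$. Each node $x_j$ with $i<j<r$ is then outside $T_{t'}$ and has level at most $\lambda_{i+1}<\Lambda_{t'}/K$. By Lemma 4, none of these nodes pushes. The part of the path from $y$ to $x_r$ is therefore still residual at time $\sigma$. It was tight at time $t$, and the price of $x_r$ is unchanged, so $p_\sigma(y)\ge p_t(y)$. Thus $d_\sigma(x,y)<0$, and $(x,y)$ is saturated.

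The arc can become residual again only by a push from $y$ along $(y,x)$, at a time $t'\ge\sigma$ when this arc is tight. Suppose that $t'$ lies in the epoch. Tightness at both $t$ and $t'$ gives
$$p_{t'}(y)/p_t(y)=p_{t'}(x)/p_t(x)<1.$$
By (4), $y\notin T_{t'}$. By (5) and (3), $\ell_{t'}(y)<\ell_{t'}(x)/K\le\Lambda_{t'}/K$. This contradicts Lemma 4. Hence $(x,y)$ is counted in $\Phi_t$ but not in $\Phi_\tau$. $\square$

Let $t_1$ be the first time of the epoch, and let $t_{j+1}$ be the first time in the epoch, if any, at which $\Lambda$ is less than $\Lambda_{t_j}/K^{n-1}$. Each $t_j$ is the first time of a stage. By Lemma 5 there are at most $m+n$ of these times, which gives:

**Lemma 6.** The values of $\Lambda_t$ in an epoch are covered by at most $m+n$ intervals of the form $[\lambda/K^{n-1},\lambda]$.

It remains to treat stages whose closing excess is much larger than $\Lambda_t$.

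**Lemma 7.** An epoch contains at most $n$ stages whose closing excess $Y$ satisfies $Y>K\Lambda_t$.

**Proof.** Consider such a stage that is not the last of its epoch. By Lemma 4 and (3), all of its pushes are made from nodes of $T_t$. Let $z$ be a node whose price falls when the stage ends, and take a tight residual path from $z$ to $s$ at the beginning of the stage. Some arc of this path must be saturated at the end of the stage. Let $x$ be the tail of the first such arc. A push was made from $x$, so $x\in T_t$.

The path from $z$ to $x$ is still residual. If the relabeling left the price of $x$ unchanged, it would therefore leave that of $z$ unchanged. So the price of $x$ falls, and by (4), $x$ leaves $T_t$. This can happen at most $n-1$ times in an epoch. $\square$

By Lemma 3, every other stage has $\Lambda_t\le Y\le K\Lambda_t$. By Lemma 6, the closing excesses of these stages lie in at most $m+n$ intervals $[\lambda/K^{n-1},K\lambda]$ per epoch. Each such interval meets at most $n\log_2K+2$ of the intervals $(2^i,2^{i+1}]$, $i\in\mathbb Z$. Summing over the epochs, we obtain:

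**Theorem 1.** The positive closing excesses of an $H$-heavy run lie in at most
$$(m+1)\bigl(n+(m+n)(n\log_2(mH)+2)\bigr)=O\bigl(nm^2\log(mH)\bigr)$$
of the intervals $(2^i,2^{i+1}]$, $i\in\mathbb Z$.

We now apply this to the GJO algorithm. So that real data are allowed, we omit the stopping test in Step 1 and continue as long as $X>0$. This only adds phases.

**Theorem 2.** On a restricted problem with arbitrary real data, and for any choice of nodes and highest-gain paths, the labels of the GJO algorithm change in only $O(nm^2\log n)$ phases. The algorithm visits $O(nm^3\log n)$ distinct labelings.

**Proof.** Prices are gains of simple paths and never increase, so they change only finitely often. By Lemma 2, $X$ reaches or tends to zero. By Lemma 1, $X^+=0$ just after the last price change. Replace all subsequent operations by a tight maximum flow, applied path by path and arc by arc. The result is a run.

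This run is $M$-heavy. Indeed, each push before the last stage is made from a node with $e_t(x)p_t(x)\ge\Delta\ge X_t/M$, and $X_t$ is at least the closing excess of the current stage.

Except possibly for the last one, every phase in which prices change contains the end of a stage with positive closing excess. Choose one such value for each of these phases. By Lemma 2, values chosen from nonconsecutive phases differ by a factor of at least 2. Each interval $(2^i,2^{i+1}]$ therefore contains at most two of them, and Theorem 1 gives the first bound. The second follows because a phase makes at most $M$ relabelings. $\square$

## 5 A Strongly Polynomial Variant

The phases that do not change the labels cannot be bounded in terms of $n$ and $m$. Suppose that only two nodes have excess, that their relabeled excesses are in the ratio $1:(M-2)$, and that both are joined to $s$ by tight arcs of ample capacity. Then every phase merely divides both excesses by $M$.

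A maximum flow computation finishes such work at once. The Filtration subroutine of [12] uses one for a related purpose. However, the thin paths of a maximum flow may require pushes from nodes with very little excess, and then Theorem 1 does not apply. We therefore replace Step 1 by the following step, and leave Steps 0 and 2 as they are.

> **Step 1′.** Compute a tight maximum flow $f$ and the excess $X^+$ that it would leave. Decompose $f$ into at most $m$ paths ending at $s$, dropping any cycles.
>
> If $X^+=0$, apply all of the paths and stop.
>
> Otherwise apply only the paths that carry at least $X^+/m$ relabeled units, and relabel.

The usual decomposition has at most $m/2+(n-1)\le m$ paths, since removing a path exhausts the flow on an arc or the flow originating at a node. Any subset of the paths can be applied by pushes, one path and one arc at a time. An *iteration* consists of Step 1′ followed, unless the algorithm stops, by Step 2.

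**Lemma 8.** Every iteration except the last changes the prices. The algorithm terminates, and its operations after Step 0 form an $M$-heavy run.

**Proof.** Consider an iteration with $X^+>0$. Let $X'$ be the total relabeled excess just before the relabeling in Step 1′. The discarded paths carry less than $X^+$ in total, so $X'<2X^+$. By Lemma 2 the iteration ends with $X\le X'/2<X^+$. By Lemma 1, the prices must have changed. Since prices change only finitely often, the algorithm terminates, and it does so with $X=0$.

Each push in Step 1′ of this iteration is made from a node that holds at least the amount carried by the current path. This amount is at least $X^+/m>X'/M$, and $X'$ is at least the closing excess of the current stage. The pushes in Step 2 satisfy the required inequality as in the proof of Theorem 2. The pushes of the last iteration belong to the last stage. $\square$

Every iteration but the last changes the prices and at least halves $X$. The counting argument of Theorem 2 therefore bounds the number of iterations by $O(nm^2\log n)$. The final pseudoflow is optimal, since it has fitting prices and no excess on $V-s$.

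In one iteration, the maximum flow takes $O(nm\log(n^2/m))$ operations [4] and its decomposition takes $O(nm)$. There are at most $M$ augmentations and $M+1$ relabelings. Each takes $O(m+n\log n)$ operations by Dijkstra's algorithm with Fibonacci heaps [2], applied directly to products of relabeled gains.

For rational data we must also bound the sizes of the numbers. Let $\Pi$ be the product of the numerators and denominators of all gains. Each price is the gain of a simple path, so $\Pi p(v)$ and $\Pi/p(v)$ are integers. Within Step 1′, or within one augmentation, new relabeled flows and excesses arise from old ones, the relabeled capacities and $\Delta$ by addition and subtraction only. A common denominator of the capacities, flows, excesses and $\Delta$ is thus multiplied by at most $\Pi^2$ in each such operation, and by at most $M\Pi$ when $\Delta$ is set. Each such operation changes a relabeled flow by at most $X$. As there are polynomially many of them, all numbers have polynomial size. We have proved:

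**Theorem 3.** With Step 1 replaced by Step 1′, the GJO algorithm solves a restricted problem in $O(nm^2\log n)$ iterations, for any choice of maximum flows, nodes and paths. After Step 0 it performs $O(nm^3(m+n\log n)\log n)$ arithmetic operations and comparisons. With a strongly polynomial implementation of Step 0, the algorithm is strongly polynomial.

## 6 An Exponential Example

At the end of Section 4 of [6] it is proposed to perform the maximum flow computation in every iteration, and to stop when no excess remains. The bound of $O(m\log B)$ phases still holds. Since augmentations use tight arcs, we take the maximum flow to be followed by a relabeling, after which $\Delta$ is set. This *unpruned variant* is the algorithm of Section 5 with no paths discarded. We show that its number of phases can be exponential in $n$.

We start with a version, for networks with gains, of Zadeh's example for the successive shortest path algorithm [13]. In this section we list only arcs of positive capacity. Their reverses have capacity zero.

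**Lemma 9.** Let $\omega\ge2$ and $k\ge1$ be integers, and let $L=2^k-1$. There is an acyclic network $Z_k(\omega)$ with $2k$ nodes, $4k-3$ arcs, gains at most 1, an entry $y$ and an exit $z$, that has pseudoflows $f_0=0,f_1,\dots,f_L$, conserved at all other nodes, with the following properties.

(i) For $1\le j\le L$, $f_j$ arises from $f_{j-1}$ by sending positive amounts along one or more residual $y$–$z$ paths of gain $\omega^{-j}$.

(ii) There are prices $p^0,\dots,p^{L+1}$ with $p^j(y)=\omega^{-j}$ and $p^j(z)=1$ such that both $p^j$ and $p^{j+1}$ fit $f_j$, for $0\le j\le L$.

In particular, the highest gain of a residual $y$–$z$ path for $f_{j-1}$ is $\omega^{-j}$.

**Proof.** $Z_1$ is a single arc of gain $\omega^{-1}$ and capacity 1, and $f_1$ saturates it.

Given $Z_k$, let $r=2^k$, and let $U$ be an integer larger than the amount that enters at $y$ under $f_L$. Then $U$ exceeds the input and the output of every $f_j$. Add a new entry $y'$ and a new exit $z'$. Add *straight* arcs $(y',y)$ and $(z,z')$ of gain 1 and capacity $U$, and *cross* arcs $(y,z')$ and $(y',z)$ of gain $\omega^{-r}$ and infinite capacity.

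For $0\le j<r$, the new flow $f'_j$ is $f_j$ extended along the straight arcs, with the cross arcs empty. For $r\le j\le2r-1$, it equals $f_{2r-1-j}$ on $Z_k$, saturates the straight arcs, and carries on the cross arcs the positive amounts required for conservation at $y$ and $z$.

For $j<r$, property (i) is inherited. For $j=r$ the paths are $y',y,z'$ and $y',z,z'$. For $j>r$ they go from $y'$ to $z$, backwards along the paths of step $2r-j$ of $Z_k$, and from $y$ to $z'$. Their gain is $\omega^{-r}\omega^{2r-j}\omega^{-r}=\omega^{-j}$.

For (ii), the $j$th price vector gives $y'$ the price $\omega^{-j}$ and $z'$ the price 1. For $0\le j\le r$, use $p^j$ on $Z_k$. Then the straight arcs are tight and the cross arcs have nonnegative slack. For $r\le j\le 2r$, use $\omega^{r-j}p^{2r-j}$ on $Z_k$. Then the cross arcs are tight and the straight arcs have nonpositive slack. The two definitions agree at $j=r$, and (ii) follows from the induction hypothesis. $\square$

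Fix $k\ge2$. The network that we construct has $n=6k+4$ and $m=24k+10$. Let $\theta$ be an integer larger than $M=2(m+n)$. Take three disjoint copies $Z^0,Z^1,Z^2$ of the network of Lemma 9, with entries $v_0,v_1,v_2$. Join the exit of each copy to $s$ by an arc of infinite capacity. The parameters are as follows.

| Copy | $\omega$ | Gain of the arc to $s$ | Successive depths |
|---|---|---|---|
| $Z^0$ | $\theta^2$ | $\theta^{-3}$ | $5,7,9,\dots$ |
| $Z^1$ | $\theta^4$ | $1$ | $4,8,12,\dots$ |
| $Z^2$ | $\theta^4$ | $\theta^{-2}$ | $6,10,14,\dots$ |

Here a copy carrying $f_{j-1}$ has *depth* $D$ if the best residual path from its entry through the copy to $s$ has gain $\theta^{-D}$. To *advance* the copy is to pass to $f_j$ and send the additional output to $s$.

Add arcs $(v_1,v_0)$ and $(v_2,v_0)$ of gain 1 and infinite capacity. Let $Q$ be an integer larger than $\theta^{2^{k+2}}$ and larger than the sum of the inputs of the three copies under $f_L$. Put $C_0=2MQ+1$ and $C_1=C_2=1$. For $j=0,1,2$, add a node $w_j$ and a cycle $s,v_j,w_j,s$ whose arcs have capacity $C_j$. The arc $(s,v_j)$ has gain $Q+1$, and the other two have gain 1. The resulting problem is restricted.

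Step 0 cancels these three cycles, saturating their arcs and leaving excess $QC_j$ at $v_j$. All residual arcs then have gain at most 1, so all prices are at most 1 from then on. The choice of $Q$ ensures that no $v_j$ runs out of excess in what follows. It also makes the residual arcs $(v_j,s)$ worse than every path considered below.

**Lemma 10.** The maximum flows of the unpruned variant can be chosen so that the following hold at the start of iteration $i$, for $1\le i\le2^k-1$. Only $v_0,v_1,v_2$ have excess, and the arcs $(v_1,v_0)$ and $(v_2,v_0)$ are empty. The copy $Z^0$ has depth $2i+3$, and the other two copies have depths $2i+2$ and $2i+4$ in some order.

**Proof.** The statement holds for $i=1$. Suppose that it holds for some $i\le2^k-2$. Let $x$ and $y$ be the entries of the copies of depth $2i+2$ and $2i+4$, respectively. The canonical prices satisfy
$$p(x)=\theta^{-(2i+2)},\qquad p(v_0)=p(y)=\theta^{-(2i+3)}.$$

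Advance the copy at $x$ using the excess of $x$. Advance $Z^0$ using the excess of $y$, sent through $(y,v_0)$. Each path used has gain equal to the price of its first node, so it is tight. The two advanced copies now have depths $2i+6$ and $2i+5$; these depths exist because $k\ge2$ and $i\le 2^k-2$. The arc $(v_0,y)$ has become residual. The highest gain from each of $v_0,v_1,v_2$ to $s$ is now $\theta^{-(2i+4)}$, attained through the copy at $y$. This is less than each of their old prices, so no tight residual path leads from an excess to $s$. The flow applied was therefore a tight maximum flow.

After the relabeling,
$$\Delta=X/M\ge Q(C_0-1)\theta^{-(2i+4)}/M\ge2Q.$$
The relabeled excesses of $v_1$ and $v_2$ never exceed $Q$. Since $X=M\Delta$, the node $v_0$ has excess at least $\Delta$, and it is the only such node. Its highest-gain paths all begin with $(v_0,y)$, whose relabeled residual capacity is less than $Q$. The augmentation saturates this arc, which empties $(y,v_0)$, and stops at $y$.

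The next relabeling lowers the price of $v_0$ to $\theta^{-(2i+5)}$. Its node excess is then at most $M\Delta/\theta<\Delta$, so the phase ends, and the arc excess of $(v_0,y)$ returns to $v_0$. The statement now holds for $i+1$. $\square$

No flow reaches $s$ during any of these phases, so the decrease of $X$ within each of them is due to relabeling alone. We have shown:

**Theorem 4.** For every $k\ge2$ there is a restricted problem with rational data, $n=6k+4$ and $m=O(n)$ on which the unpruned variant, for suitable choices in Step 0 and among the maximum flows, performs at least $2^k-2$ phases that change the labels and bring no flow to the sink.

In these networks $\log B$ is exponential in $n$, as it must be in view of the $O(m\log B)$ bound.

## 7 Conclusions

The factor $\log B$ in the analysis of the GJO algorithm is needed only for phases in which the labels stand still. The other phases are limited by the rule that flow is pushed only out of nodes with large excess. A maximum flow step that respects this rule makes the algorithm strongly polynomial, while one that ignores it can lead to exponentially many phases.

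We do not know whether the bound $O(nm^2\log n)$ is tight. The example of Section 6 depends on which excess supplies the maximum flow, so it leaves open whether some particular maximum flow algorithm makes the unpruned variant strongly polynomial. Finally, the second algorithm of [6] continues each augmentation to the sink however little flow is left, so its pushes need not satisfy the hypothesis of Theorem 1 with a polynomial $H$. We have not determined whether its labels can change in exponentially many phases.
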